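\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbb{I}}

\title{Iterative Data Curation with Distribution-Free\\ and Optimal Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large data sets are often corrected by automated revisions, each of which repairs some errors and introduces others. A curator who checks only a sample of the edits must decide which revisions to keep. The existing guarantee that this process removes all errors needs i.i.d.\ proposal parameters, a lower bound $a$ on the density of the proposal error rate, and a sample size adapted to $a$. This paper removes these requirements. We give a parameter-free acceptance rule that uses a bounded number of checks per proposal on average. It removes all errors with probability one, even against an adversarial proposer, provided that improving proposals keep arriving. In the earlier model it removes $E_0$ errors with $O(\log E_0/(a\lambda))$ proposals and checks in expectation, where $\lambda$ is the mean relative size of a revision. We prove that this order is optimal in the worst case, and that rules based on a single sample need a further factor $\log(1/a)$. We also determine exactly when the original rule converges.
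\end{abstract}

\section{Introduction}

Errors in data affect every analysis built on them, and they are common even in standard benchmarks \citep{northcutt}. When a data set is too large to read, it has to be corrected by scripts, models or non-expert annotators, all of which make mistakes. The scarce resource is the time of an expert, or \emph{oracle}, who can tell whether a single edit is right.

Building on agile corpus creation \citep{voormann}, \citet{yjm} proposed to check $n$ random edits of each revision and to accept the revision if at least $m$ of them are correct. We call this the \emph{$(n,m)$ rule}. Their main result, Theorem 3.1, is a sufficient condition for the number of errors to reach zero, obtained from branching processes in random environments \citep{smith}. In their model, revisions are binomial, are never larger than the current number of errors, and have i.i.d.\ error rates with density at least $a$ on $[0,1/2)$. The pair $(n,m)$ must be chosen according to $a$. However, a curator rarely knows $a$, and the people who write revisions react to earlier decisions. The theorem also leaves open whether its condition is necessary and how much checking is needed.

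Recent work studies the labels needed to audit one data set \citep{lin}, one batch of corrections \citep{zhang} or one model update \citep{bala,zhou}. For a sequence of model updates, \citet{feng} control the rate of wrong approvals by online testing. These results concern the validity of decisions. We are not aware of later work that strengthens the convergence guarantee of \citet{yjm}.

Our rule draws on several known ideas. A budget that is spent on tests and refilled by successes is the principle of $\alpha$-investing \citep{foster,aharoni}. Tests with growing samples and falling thresholds were used to find biased coins by \citet{grossman} and \citet{gong}; see also the amortized coin comparisons of \citet{assadi}. Drawing a sample size at random to keep its mean bounded appears, for example, in \citet{lee}. Our lower bounds use standard changes of measure \citep{kaufmann}, and fixed and adaptive sample sizes for coin search are compared by \citet{jamieson}. The new step is to measure the budget in \emph{errors}. The number of errors plus the budget is then a supermartingale, and the logarithm of the budget pays for the oracle calls.

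\subsection{Our Contributions}

We keep the framework of \citet{yjm}, in which each revision is accepted or rejected as a whole, and prove the following.
\begin{enumerate}
\item \textbf{Distribution-free convergence:} One rule with no parameters removes all errors almost surely under adversarial proposals, at a bounded average cost per proposal (Theorem \ref{thm:main}). For binomial proposals it converges under every law that can produce a correct edit (Theorem \ref{thm:binomial}).
\item \textbf{Optimal cost:} Under the earlier assumptions, the same rule attains the optimal worst-case order of both the number of proposals and the number of oracle calls. No choice of $(n,m)$ does so (Theorem \ref{thm:lower}).
\item \textbf{Exact condition for the $(n,m)$ rule:} We give a necessary and sufficient condition for convergence, including the critical case, and the exact threshold for $a$ (Theorem \ref{thm:fixed}). This also corrects a factor of two in the earlier statement.
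\end{enumerate}

\section{Iterative Curation with a Risk Budget}\label{sec:rule}

In round $t=0,1,\dots$ the data are in state $S_t$ and contain $E_t$ errors. The curator does not know $E_t$. A proposal is a set $\Delta_t$ of $K_t$ edits. The \emph{gain} of an edit is $1$ if it removes an error, $-1$ if it adds one, and $0$ if it is neutral. Let $G_t$ be the total gain of $\Delta_t$, and let $I_t\in\{0,1\}$ indicate acceptance, so that
\[
E_{t+1}=E_t-I_tG_t .
\]
The \emph{budget rule} consists of an initial step and three steps that are repeated in every round.

\subsection*{Step 1: Set up the Budgets}

The rule has levels $j=1,2,\dots$. Level $j$ looks for proposals whose mean gain is at least $\delta_j=2^{-j}$. It has a budget $b_j$, initially $1$, a counter $c_j$, initially $0$, and a probability $q_j$. Unless stated otherwise, we use the \emph{default weights}
\[
q_j=\frac{j^{-2}4^{-j}}{\sum_{i\ge1}i^{-2}4^{-i}} .
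\]
The rule \emph{tuned to level $j$} takes $q_j=1$ instead.

\subsection*{Step 2: Draw a Level}

After the proposal has been submitted, draw a level $j$ with probability $q_j$ and increase $c_j$ by one. If $K_t=0$ or $K_t>2^{c_j}$, reject the proposal and go to Step 4.

\subsection*{Step 3: Check the Edits in Stages}

Let $L$ be the smallest positive integer with
\begin{equation}\label{eq:L}
K_t\exp(-8^L/4)\le b_j ,
\end{equation}
and put
\[
n_s=8^{s+1}\delta_j^{-2},\qquad \theta_s=(1+2^{-s})\,\delta_j/2 .
\]
In stage $s=1,\dots,L$, draw a fresh sample of $n_s$ edits from $\Delta_t$, uniformly with replacement, and ask the oracle for their gains. If their mean is below $\theta_s$, reject at once. Accept if all $L$ stages are passed.

\subsection*{Step 4: Update the Budget}

Replace $b_j$ by $(b_j+I_tK_t)/4$, and leave the other levels unchanged. A run of rejections thus makes the test stricter, and a large accepted revision relaxes it.

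\section{Theoretical Guarantees}

We use the three structural assumptions of \citet{yjm}, in the following form.
\begin{enumerate}[label=(\alph*)]
\item The number of errors is an integer-valued distance $E_t=d(S_t,S^\star)$ to the true data $S^\star$, and each proposal is a finite set of edits.
\item Each edit has a gain in $\{-1,0,1\}$, and applying any subset of $\Delta_t$ lowers $E_t$ by the sum of its gains. In particular, at most $E_t$ edits of $\Delta_t$ have gain $1$.
\item One oracle call returns the gain of one edit.
\end{enumerate}
Their stochastic model is the combination of (d) and (e) below. As in their proof, an incorrect edit in this model adds one error.
\begin{enumerate}[label=(\alph*),start=4]
\item Each round has a fresh, independent copy $(\lambda_t,r_t)$ of a pair $(\lambda,r)\in[0,1]^2$ with $P(\lambda>0,\,r<1)>0$. Given this pair and the past, $K_t\sim\mathrm{Bin}(E_t,\lambda_t)$, and the gains are independently $-1$ with probability $r_t$ and $1$ otherwise.
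\item The variables $\lambda$ and $r$ are independent, and $r$ has density at least $a\in(0,2]$ on $[0,1/2)$.
\end{enumerate}

Our main theorem uses neither (d) nor (e). The proposer may know $S^\star$ and the whole history $\F_t$ before round $t$, and may submit revisions of any size. It only cannot foresee the curator's random draws. Some supply of useful proposals is still needed, and we consider a qualitative and a quantitative version.
\begin{enumerate}[label=(\alph*),start=6]
\item Almost surely, if $E_t>0$ for all $t$, then for some finite (possibly random) $k$ there are infinitely many rounds with $G_t>0$ and $K_t\le kE_t$.
\item There are $\kappa\in(0,1]$ and $\delta\in(0,1/2]$ such that $\E[G_t\,\ind(G_t\ge\delta K_t)\mid\F_t]\ge\kappa E_t$ for all $t$.
\end{enumerate}
If no edit is neutral, $G_t>0$ implies $K_t<2E_t$. Assumption (f) then says only that improving proposals do not cease while errors remain, which every rule needs in order to succeed.

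Let $T=\inf\{t:E_t=0\}$, where $E_0\ge1$ is fixed. Let $N_t$ be the number of oracle calls in round $t$, counting repetitions, and let $Q_t=\sum_{s<t}N_s$. The letters $C$ and $c$ denote positive absolute constants. We often use the inequality of \citet{hoeffding}: the mean of $n$ independent variables in $[-1,1]$ exceeds its expectation by at least $z\geq0$ with probability at most $e^{-nz^2/2}$, and likewise from below.

\begin{theorem}\label{thm:main}
Under Assumptions (a)--(c), the budget rule has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For any proposer, $\E[Q_\tau]\le C\,\E[\tau]$ for every stopping time $\tau$, and $P(\sup_tE_t\ge y)\le(E_0+1)/y$ for every $y>0$.
\item If (f) holds, then almost surely $T<\infty$ and $E_t=0$ for all $t\ge T$.
\item If (g) holds and $j=\lceil\log_2(1/\delta)\rceil$, then for all integers $t\ge0$
\begin{equation}\label{eq:tail}
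P(E_{2t}>0)\le3\cdot2^j(E_0+1)\,e^{-\kappa q_jt/10},
\end{equation}
and
\[
\E[T]+\E[Q_T]\le\frac{C\log^2(2/\delta)}{\kappa\delta^2}\,\log\frac{2E_0}{\delta}.
\]
The rule tuned to level $j$ satisfies
\[
\E[T]\le\frac C\kappa\log\frac{2E_0}\delta,\qquad
\E[Q_T]\le\frac C{\kappa\delta^2}\log\frac{2E_0}\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $b_{j,t}$ and $c_{j,t}$ for the budget and the counter before round $t$, and put
\[
H_{j,t}=G_t\,\ind\big(G_t\ge\delta_jK_t,\ K_t\le2^{c_{j,t}+1}\big)\ge0 .
\]
Let $\E_j$ denote expectation given $\F_t$, the proposal $\Delta_t$, and that level $j$ is drawn. In Appendix \ref{app:round} we prove three bounds for a single round, valid for every proposal:
\begin{align}
\E_j[E_{t+1}+\delta_jb_{j,t+1}]&\le E_t+\delta_jb_{j,t}-\tfrac12(\delta_jb_{j,t}+H_{j,t}),\label{eq:drift}\\
\E_j[E_{t+1}]&\le\tfrac65E_t,\label{eq:harm}\\
\E_j[N_t]&\le C\,4^j\,\E_j\big[1+\log(4b_{j,t+1}/b_{j,t})\big].\label{eq:cost}
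\end{align}

(i) By induction, $b_j\le2^{c_j}$ at the end of every round, because an accepted proposal has $K_t\le2^{c_j}$. The logarithms in \eqref{eq:cost} are nonnegative and telescope. Over the rounds $t<\tau$ that use level $j$, their sum is
\[
c_{j,\tau}\log4+\log b_{j,\tau}\le c_{j,\tau}\log8 .
\]
Since $\{t<\tau\}\in\F_t$ and $\E[c_{j,\tau}]=q_j\E[\tau]$, summing \eqref{eq:cost} gives
\begin{equation}\label{eq:total}
\E[Q_\tau]\le C\,\E[\tau]\sum_j4^jq_j .
\end{equation}
The series converges for the default weights.

Next let $\Phi_t=E_t+\sum_j\delta_jb_{j,t}$, so that $\Phi_0=E_0+1$. Averaging \eqref{eq:drift} over the level gives
\begin{equation}\label{eq:super}
\E[\Phi_{t+1}\mid\F_t,\Delta_t]\le\Phi_t-\frac12\sum_jq_jH_{j,t}.
\end{equation}
Thus $\Phi_t$ is a nonnegative supermartingale with $\Phi_t\ge E_t$. The maximal inequality $P(\sup_t\Phi_t\ge y)\le\Phi_0/y$ finishes (i). Note that \eqref{eq:total}, \eqref{eq:super} and this inequality hold for the tuned rule too.

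(ii) If $E_t=0$, no edit has gain $1$, so no proposal passes the first stage. Hence zero is absorbing.

Almost surely, $\bar E=\sup_tE_t$ is finite by (i), every counter tends to infinity, and $\sum_tH_{j,t}<\infty$ for every $j$ by \eqref{eq:super}. Suppose that in addition $T=\infty$. Take $k$ from (f) and choose $j$ with $\delta_jk\bar E\le1$. Every round with $G_t\ge1$ and $K_t\le kE_t$ has $G_t\ge\delta_jK_t$. If the round is late enough, it also has $K_t\le k\bar E\le2^{c_{j,t}}$. So $H_{j,t}\ge1$ infinitely often, which is a contradiction.

(iii) We treat the default and the tuned rule together. Put $\rho=\kappa q_j$ and $\mathcal J=\{i:q_i\ge\rho\}$, so that $j\in\mathcal J$. The remaining levels have total probability at most $2\rho$, since the default weights satisfy $q_{i+1}\le q_i/4$. Their budgets decay too slowly for our purpose, so we leave them out of the potential and set
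\[
\Psi_t=E_t+\sum_{i\in\mathcal J}\delta_ib_{i,t}\le\Phi_t,\qquad
\Omega_t=\{E_t\le\delta_j2^{c_{j,t}}\}\in\F_t .
\]
On $\Omega_t$, a proposal with $G_t\ge\delta_jK_t$ has $K_t\le E_t/\delta_j\le2^{c_{j,t}}$. As $\delta_j\le\delta$, Assumption (g) gives $\E[H_{j,t}\mid\F_t]\ge\kappa E_t$ on $\Omega_t$. We apply \eqref{eq:drift} to the levels in $\mathcal J$ and \eqref{eq:harm} to the others. On $\Omega_t$ this yields
\[
\E[\Psi_{t+1}\mid\F_t]\le\Psi_t-\frac\rho2\sum_{i\in\mathcal J}\delta_ib_{i,t}-\frac\rho2E_t+\frac{2\rho}5E_t\le\Big(1-\frac\rho{10}\Big)\Psi_t .
\]
Let $\Omega=\Omega_t\cap\dots\cap\Omega_{2t-1}$. Iterating, and using $\E[\Psi_t]\le E_0+1$, we get
\[
P(\{E_{2t}>0\}\cap\Omega)\le\E[\Psi_{2t}\,\ind(\Omega)]\le(E_0+1)e^{-\rho t/10}.
\]
If $\Omega$ fails, then $c_{j,t}<q_jt/2$ or $\bar E>\delta_j2^{q_jt/2}$. Since $c_{j,t}\sim\mathrm{Bin}(t,q_j)$, the Chernoff bound and (i) give
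\[
P(\Omega^c)\le e^{-q_jt/8}+2^j(E_0+1)2^{-q_jt/2}.
\]
Adding the two bounds proves \eqref{eq:tail}.

Because zero is absorbing, $\E[T]\le2\sum_{t\ge0}P(E_{2t}>0)$. Bounding each term by the smaller of $1$ and \eqref{eq:tail}, and using $2^j\le2/\delta$, gives $\E[T]\le C\log(2E_0/\delta)/(\kappa q_j)$. The remaining claims follow from \eqref{eq:total}, since $1/q_j\le j^24^j$ for the default weights and $q_j=1$ for the tuned rule.
\end{proof}

\begin{remark}
The theorem extends to the noisy oracle of \citet{yjm} when $K_t\le E_t$, as is the case under (d). Suppose that each call independently returns $1$ with a known probability $\varepsilon<1$, and the true gain otherwise. Replace each answer $Y$ by the unbiased value $(Y-\varepsilon)/(1-\varepsilon)$, and multiply every $n_s$ by $\lceil(1-\varepsilon)^{-2}\rceil$. The Hoeffding bounds behind \eqref{eq:drift} and \eqref{eq:cost} are unchanged. For mean gain $x<0$, the first stage limits the expected harm to $K_t|x|e^{-32x^2/\delta_j^2}\le E_t/5$, which gives \eqref{eq:harm}. Zero is absorbing because $K_t\le E_t$. Only the number of calls changes, by the factor $\lceil(1-\varepsilon)^{-2}\rceil$.
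\end{remark}

We now return to binomial proposals. The density assumption can be dropped, and we can say exactly when logarithmically many rounds suffice.

\begin{theorem}\label{thm:binomial}
Under Assumptions (a)--(d), the budget rule reaches $E_t=0$ almost surely. Moreover:
\begin{enumerate}[label=(\roman*)]
\item If $P(\lambda>0,\,r<1/2)>0$, then $\E[T]+\E[Q_T]=O(\log E_0)$ as $E_0\to\infty$. Under (e),
\begin{equation}\label{eq:arate}
\E[T]+\E[Q_T]\le\frac{C\log(2E_0)}{a\,\E[\lambda]} .
\end{equation}
\item If $P(\lambda>0,\,r<1/2)=0$, then every acceptance rule has $\E[T]\ge\sqrt{E_0}$, even if it checks all edits.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (d), $P(G_t>0\mid\F_t)$ is a function of $E_t$ that is positive for $E_t\ge1$. By Theorem \ref{thm:main}(i), $E_t$ almost surely takes finitely many values, so these probabilities have an infinite sum on $\{T=\infty\}$. By L\'evy's conditional Borel--Cantelli lemma, $G_t>0$ infinitely often on that event. As $K_t\le E_t$, Assumption (f) holds and Theorem \ref{thm:main}(ii) applies.

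(i) Jensen's inequality, applied given $(\lambda_t,r_t)$, shows that
\begin{equation}\label{eq:kappa}
\E[G_t\ind(G_t\ge\delta K_t)\mid\F_t]\ge\E[(G_t-\delta K_t)^+\mid\F_t]\ge E_t\,\E[\lambda(1-2r-\delta)^+].
\end{equation}
The last expectation is positive for small $\delta$, so (g) holds. Under (e), with $\delta=1/2$, it is at least $a\E[\lambda]\int_0^{1/4}(1/2-2r)\,dr=a\E[\lambda]/16$. Both claims now follow from Theorem \ref{thm:main}(iii).

(ii) Given $\F_t$ and $(\lambda_t,r_t)$, the gain $G_t$ is a sum of $E_t$ independent variables in $\{-1,0,1\}$ with nonpositive mean. Hence $\E[G_t^+\mid\F_t]\le\sqrt{E_t}$. For $t<T$ we have $\sqrt{E_t}-\sqrt{E_{t+1}}\le G_t^+/\sqrt{E_t}$. If $\E[T]<\infty$, summing over $t<T$ and taking expectations gives $\sqrt{E_0}\le\E[T]$.
\end{proof}

For the lower bounds, a \emph{rule} is any randomized procedure that accepts or rejects whole proposals and learns about the current proposal only through $K_t$ and the oracle. It may know the law of the proposals and all of $\F_t$, including $E_t$. A \emph{single-sample rule} chooses, in each round, which edits to check before it sees any of that round's answers. Every $(n,m)$ rule is of this kind, even if $n$ and $m$ change between rounds.

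\begin{theorem}\label{thm:lower}
Fix $p\in(0,1/40]$, $\delta\in(0,1/2]$ and a constant $\lambda\in(0,1/8]$. In Assumption (d), let $1-2r$ be uniform on $[0,2\delta]$ with probability $p$, and equal to $-\delta$ otherwise. Then (g) holds with $\kappa=p\lambda\delta/4$, and for all sufficiently large $E_0$:
\begin{enumerate}[label=(\roman*)]
\item every rule has $\E[T]\ge c\,\kappa^{-1}\log E_0$;
\item every rule with $\E[T]\le E_0$ has $\E[Q_T]\ge c\,\kappa^{-1}\delta^{-2}\log E_0$;
\item every single-sample rule with $\E[T]\le E_0$ has $\E[Q_T]\ge c\,\kappa^{-1}\delta^{-2}\log(1/p)\log E_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The value of $\kappa$ comes from \eqref{eq:kappa}. We may assume $\E[T]\le E_0$ in (i) as well, since the claim is otherwise immediate for large $E_0$. Let
\[
\sigma=\inf\{t:E_t\le\sqrt{E_0}\}\le T,\qquad W_t=\log\max(E_t,\sqrt{E_0}),\qquad X_t=W_t-W_{t+1}.
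\]
Since $E_{t+1}\le2E_t$, we have $X_t\ge-\log2$. As $\E[\sigma]<\infty$, Fubini's theorem gives
\begin{equation}\label{eq:progress}
\tfrac12\log E_0=\sum_{t\ge0}\E[X_t\,\ind(t<\sigma)].
\end{equation}
For $t<\sigma$ and large $E_0$, the Chernoff bound gives
\[
\E[X_t\,\ind(K_t>2\lambda E_t)\mid\F_t]\le e^{-\lambda E_t/3}\log E_t\le1/E_0 .
\]
So the rounds with $K_t>2\lambda E_t$ contribute at most $\E[\sigma]/E_0\le1$ to \eqref{eq:progress}. For the other rounds before $\sigma$, Appendix \ref{app:lower} shows that, for large $E_0$,
\begin{equation}\label{eq:perround}
\E[X_t\mid\F_t,K_t]\le\min\big\{5p\lambda\delta,\ 3\lambda\delta\beta\,\E[N_t\mid\F_t,K_t]\big\}.
\end{equation}
Here we may take $\beta=200p\delta^2$ for every rule, and $\beta=480p\delta^2/\log(1/p)$ for single-sample rules. Therefore
\[
\tfrac12\log E_0-1\le\min\big\{5p\lambda\delta\,\E[T],\ 3\lambda\delta\beta\,\E[Q_T]\big\},
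\]
which gives all three claims.
\end{proof}

\begin{remark}
For $\delta=1/2$, this law satisfies (e) with $a=2p$. So for $a\le1/20$, $\E[\lambda]\le1/8$ and large $E_0$, the bound \eqref{eq:arate} is optimal up to a constant in both rounds and calls, although the budget rule knows neither $a$ nor $\lambda$. Single-sample rules lose a factor $\log(1/a)$ even when they know both. Under (g), for $\kappa\le\delta/1280$, the tuned rule is optimal in the same sense, and the default rule is within a factor $\log^2(2/\delta)$ of the optimal number of calls. The condition $\E[T]\le E_0$ excludes rules that save calls by waiting a very long time for an unusually large proposal.
\end{remark}

Finally, we determine when the $(n,m)$ rule itself converges, for $1\le m\le n$. The sample is drawn without replacement. A proposal with fewer than $n$ edits is checked in full and accepted if $G_t>0$. With $M\sim\mathrm{Bin}(n,1-r)$, define
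\begin{gather*}
A(r)=P(M\ge m\mid r),\qquad \Lambda=\E\big[A(r)\log\big(1-\lambda(1-2r)\big)\big]\in[-\infty,\log2],\\
U=\int_0^{1/2}(1-2r)A(r)\,dr,\qquad V=\max_{1/2\le r\le1}(2r-1)A(r),\qquad a^\star(n,m)=\frac{2V}{2U+V}.
\end{gather*}
The decision depends on the same edits that are applied, so $E_t$ is not exactly a branching process. The criterion below is the analogue of that of \citet{smith}, but we prove it directly.

\begin{theorem}\label{thm:fixed}
Under Assumptions (a)--(d), the $(n,m)$ rule satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item If $\Lambda\le0$, then $P(T<\infty)=1$ for every $E_0$. If $\Lambda>0$, then $P(T<\infty)\to0$ as $E_0\to\infty$.
\item We have $P(T<\infty)=1$ for every $E_0$ and every law satisfying (e) if and only if $a\ge a^\star(n,m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $x_t=1-2r_t$. Given $(\lambda_t,r_t)$, let $\xi_{t,1},\xi_{t,2},\dots$ be i.i.d.\ signs with mean $x_t$, and let $K_t$ be the sum of the first $E_t$ terms of an independent $\mathrm{Bernoulli}(\lambda_t)$ sequence. Then $G_t=\sum_{i\le K_t}\xi_{t,i}$, and by exchangeability we may let the rule check the first $n$ edits. Let $J_t$ indicate that at least $m$ of $\xi_{t,1},\dots,\xi_{t,n}$ equal $1$. We have $I_t=J_t$ if $K_t\ge n$, and $I_tG_t=G_t^+$ otherwise. Hence
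\begin{equation}\label{eq:sandwich}
E_t-J_tG_t-n\le E_{t+1}\le E_t-J_tG_t .
\end{equation}
The variables $\mu_t=1-J_t\lambda_tx_t$ are i.i.d.\ with $\E[\log\mu_t]=\Lambda$. Put $\Pi_t=\prod_{s<t}\mu_s$, and let $\mathcal G$ be generated by all the triples $(\lambda_t,r_t,J_t)$. The random inputs of different rounds remain independent given $\mathcal G$. Since $J_t$ is nondecreasing in each sign, $\E[\xi_{t,i}\mid r_t,J_t=1]\ge x_t$. So \eqref{eq:sandwich} gives
\[
\E[E_{t+1}\mid\mathcal G,E_0,\dots,E_t]\le\mu_tE_t,\qquad\text{and hence}\qquad\E[E_t\mid\mathcal G]\le E_0\Pi_t .
\]

Suppose that $\Lambda\le0$. Unless $\mu_t=1$ almost surely, $\inf_t\Pi_t=0$ almost surely. This follows from the law of large numbers if $\Lambda<0$, and from the oscillation of a nondegenerate centred random walk if $\Lambda=0$. Then $P(T=\infty\mid\mathcal G)\le E_0\inf_t\Pi_t=0$. If $\mu_t=1$ almost surely, $E_t$ is a nonnegative integer-valued supermartingale and is eventually constant. It is also a Markov chain that leaves each positive state with positive probability, so the constant is zero.

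Suppose that $\Lambda>0$, so that $\mu_t>0$ almost surely. Replacing $\xi_{t,1},\dots,\xi_{t,n}$ by fresh copies changes $G_t$ by at most $2n$. Given $\mathcal G$ and $E_t$, the result is a sum of $E_t$ i.i.d.\ variables in $\{-1,0,1\}$ with mean $\lambda_tx_t$. With \eqref{eq:sandwich}, this gives
\[
\E\big[\,|E_{t+1}-\mu_tE_t|\ \big|\ \mathcal G,E_t\big]\le3n+\sqrt{E_t}.
\]
The process $Z_t=E_t/(E_0\Pi_t)$ starts at $1$, so it can reach $0$ only if $\sum_t|Z_{t+1}-Z_t|\ge1$. By the inequalities of Markov and Jensen,
\[
P(T<\infty\mid\mathcal G)\le\sum_{t\ge0}\frac{3n+\sqrt{E_0\Pi_t}}{E_0\Pi_{t+1}}\le\frac1{\sqrt{E_0}}\sum_{t\ge0}\frac{3n+\sqrt{\Pi_t}}{\Pi_{t+1}} .
\]
The last series does not depend on $E_0$, and it converges almost surely because $t^{-1}\log\Pi_t\to\Lambda>0$. Bounded convergence gives $P(T<\infty)\to0$.

(ii) Under (e), $P(r\ge1/2)\le1-a/2$. Using $\log(1-y)\le-y$,
\[
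\Lambda\le-\E[\lambda]\,\E[(1-2r)A(r)]\le-\E[\lambda]\big(aU-(1-a/2)V\big),
\]
which is nonpositive when $a\ge a^\star(n,m)$. If $a<a^\star(n,m)$, give $r$ the density $a$ on $[0,1/2)$ and spread the remaining mass over a short interval around a maximizer in the definition of $V$. If the interval is short enough, $\gamma=-\E[(1-2r)A(r)]$ is positive. Take a constant $0<\lambda<\min(\gamma,1/2)$. Since $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$, we get $\Lambda\ge\lambda\gamma-\lambda^2>0$. Both directions now follow from (i).
\end{proof}

\section{Examples}

We compare the exact threshold with the earlier condition and evaluate it for two natural rules. Note that $a^\star$ is an increasing function of $V/U$. Also, multiplying $A$ by a nonnegative nondecreasing function $w$ with $w(1/2)>0$ cannot decrease $V/U$, since $w\le w(1/2)$ on $[0,1/2]$ and $w\ge w(1/2)$ on the rest of the interval.

\subsection{The Earlier Sufficient Condition}

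Let $2m>n$ and $f(r)=P(M=m\mid r)$. The constant of \citet{yjm} can be written as
\[
C(n,m)=\frac{\max_{r\ge1/2}(2r-1)f(r)}{\int_0^1(1-2r)f(r)\,dr},\qquad\text{where}\quad
\int_0^1(1-2r)f(r)\,dr=\frac{2m-n}{(n+1)(n+2)} .
\]
Their derivation reaches the condition $a>C(n,m)(1-a/2)$, which is equivalent to
\begin{equation}\label{eq:old}
a>\frac{2C(n,m)}{2+C(n,m)} .
\end{equation}
Their theorem is printed without the factor $2$ in the numerator, and this factor matters. For $n=m=1$ we have $C(1,1)=3/4$, $U=5/24$ and $V=1/8$. The printed threshold is $3/11$, the exact one is $a^\star(1,1)=6/13$, and \eqref{eq:old} gives $6/11$. By Theorem \ref{thm:fixed}, the printed statement fails for $3/11<a<6/13$.

The corrected condition \eqref{eq:old} is always sufficient but never sharp. Indeed, $f/A$ is nondecreasing in $r$, so
\[
\frac VU\le\frac{\max_{r\ge1/2}(2r-1)f(r)}{\int_0^{1/2}(1-2r)f(r)\,dr}<C(n,m).
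\]

\subsection{Majority and Unanimity}

Let $m=\lceil n/2\rceil$, as in the simulations of \citet{yjm} with $(n,m)=(50,25)$. Then $A\ge1/2$ on $[0,1/2]$, so $U\ge1/8$. Hoeffding's inequality gives $V\le\max_zze^{-nz^2/2}=(en)^{-1/2}$. Hence $a^\star(n,m)\le5/\sqrt n$, and a majority vote works for every $a$ once $n$ is large. Condition \eqref{eq:old} does not show this. For even $n$, $C(n,m)$ is undefined. For odd $n$, taking $r=1/2+n^{-1/2}$ shows that it grows at least linearly, so the right side of \eqref{eq:old} tends to $2$.

For $m=n$, direct calculation gives
\[
U=\frac{n+2^{-n-1}}{(n+1)(n+2)},\qquad V=\frac{2^{-n}n^n}{(n+1)^{n+1}},\qquad a^\star(n,n)\sim\frac{2^{-n}}e .
\]
Since $P(M\ge m\mid r)/P(M=n\mid r)$ is nondecreasing in $r$, we have $a^\star(n,m)\ge a^\star(n,n)$ for every $m$. The smallest sample size with which an $(n,m)$ rule guarantees convergence under (e) is therefore $\log_2(1/a)+O(1)$.

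\section{Conclusion}

Iterative curation does not need a probabilistic model of the proposals in order to converge. A budget measured in errors removes all errors against an adversarial proposer who keeps supplying improvements, at a bounded average number of oracle calls per proposal. In the binomial model, the same rule has the optimal worst-case order of cost, which single samples cannot attain. We have not optimized the constants, and they are large: the first stage alone draws at least $256$ edits. When the binomial model is credible and $a$ is known, the $(n,m)$ rule with the exact threshold of Theorem \ref{thm:fixed} may therefore be cheaper in practice.

\appendix

\section{Proofs and Detailed Derivations}

\subsection{Derivations for Theorem \ref{thm:main}}\label{app:round}

Fix the history, the proposal and the level $j$. We drop the index $t$ and write $\delta=\delta_j$, $b=b_{j,t}$ and $b'=(b+IK)/4$. If the proposal is rejected in Step 2, then $I=N=H_{j,t}=0$ and $b'=b/4$, so \eqref{eq:drift}--\eqref{eq:cost} hold. Otherwise the sampled gains are i.i.d.\ in $[-1,1]$ with mean $x=G/K$, and $L$ is fixed. Let $\alpha$ be the probability of acceptance.

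\paragraph{The drift bound \eqref{eq:drift}.}
We have
\[
\E_j[\delta b'-IG]=\delta b/4+\alpha K(\delta/4-x),
\]
and we must show that this is at most $(\delta b-H_{j,t})/2$. There are three cases.

If $x\ge\delta$, then $H_{j,t}=G$. Since $\theta_s\le3\delta/4$, stage $s$ fails with probability at most $e^{-n_s\delta^2/32}=e^{-8^s/4}$. These bounds sum to less than $1/4$, so $\alpha\ge3/4$. As $K(\delta/4-x)\le-3G/4$, the second term is at most $-9G/16\le-G/2$.

If $\delta/4\le x<\delta$, then $H_{j,t}=0$ and the second term is nonpositive.

If $x<\delta/4$, then again $H_{j,t}=0$. Put $z=\delta/2-x>\delta/4$. Acceptance requires passing stage $L$, and $\theta_L>\delta/2$, so $\alpha\le e^{-n_Lz^2/2}$. The function $ze^{-n_Lz^2/2}$ decreases for $z\ge n_L^{-1/2}$, and $n_L^{-1/2}\le\delta/8$. By \eqref{eq:L},
\[
\alpha K(\delta/4-x)\le Kze^{-n_Lz^2/2}\le\frac\delta4Ke^{-8^L/4}\le\frac{\delta b}4 .
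\]

\paragraph{The harm bound \eqref{eq:harm}.}
We may assume $x<0$. Let $Y_1,\dots,Y_{n_1}$ be the gains sampled in the first stage, where $n_1=64\delta^{-2}$, and let $B$ be the event that this stage is passed. On $B$ we have $\sum_iY_i\ge3n_1\delta/4\ge1$. So at least $3n_1\delta/4$ of the $Y_i$ equal $1$, and deleting any one of these leaves a nonnegative sum. By Assumption (b), $P(Y_i=1)\le E_t/K$. Hence
\[
\alpha\le P(B)\le\frac4{3n_1\delta}\sum_{i=1}^{n_1}P\Big(Y_i=1,\ \sum_{l\ne i}Y_l\ge0\Big)\le\frac4{3\delta}\,\frac{E_t}K\,e^{-(n_1-1)x^2/2}.
\]
Since $|x|e^{-(n_1-1)x^2/2}\le(n_1-1)^{-1/2}\le\delta/7$, the expected increase in the number of errors is $\alpha K|x|\le4E_t/21\le E_t/5$.

\paragraph{The cost bound \eqref{eq:cost}.}
The first $s$ stages use at most $2n_s$ calls. A rejection in stage $s\ge2$ requires a sample mean of at least $\theta_{s-1}$ in stage $s-1$ and a sample mean below $\theta_s$ in stage $s$. The two thresholds differ by $\delta2^{-s-1}$. We apply Hoeffding's inequality to stage $s-1$ if $x$ lies below their midpoint, and to stage $s$ otherwise. For every $x$, this gives
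\[
P(\text{rejection in stage }s)\le\exp\big(-n_{s-1}(\delta2^{-s-2})^2/2\big)=\exp(-2^{s-5}).
\]
It follows that
\[
\E_j[N(1-I)]\le2n_1+\sum_{s\ge2}2n_s\exp(-2^{s-5})\le C\delta^{-2}.
\]
If $L\ge2$, its minimality gives $8^{L-1}<4\log(K/b)$. So in all cases $8^L\le8+32\log(1+K/b)$, and
\[
NI\le2n_LI\le16\,\delta^{-2}\big(8+32\log(1+IK/b)\big).
\]
Since $1+IK/b=4b'/b$, adding the two bounds proves \eqref{eq:cost}. \qed

\subsection{Derivations for Theorem \ref{thm:lower}}\label{app:lower}

We prove \eqref{eq:perround}. Condition on $\F_t$, on $K_t=k$ and on the internal randomness of the rule. Write $E=E_t>\sqrt{E_0}$ and drop the index $t$. By assumption $k\le2\lambda E\le E/4$. As $\lambda$ is constant, $x=1-2r$ still has the law given in the theorem. With $y=G/E\in[-1/4,1/4]$,
\begin{equation}\label{eq:quad}
X\le-I\log(1-y)\le I(y+y^2).
\end{equation}

\paragraph{Progress per round.}
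The right side of \eqref{eq:quad} is at most $2y^+$, and $\E[G^+]\le k\E[x^+]+\sqrt k=kp\delta+\sqrt k$. So $\E[X]\le4p\lambda\delta+2/\sqrt E\le5p\lambda\delta$ for large $E_0$.

\paragraph{Reduction to acceptance probabilities.}
A repeated call gives no information, so we may count distinct edits only. By exchangeability, the rule then reads the gains $\xi_1,\xi_2,\dots$ in order, up to a stopping time $N\le k$. Let $\E_x$ denote expectation given $x$, and put $\alpha(x)=\E_x[I]$ and $D_l=\sum_{i\le l}(\xi_i-x)$. Given $x$ and what the rule has read, the unread gains are independent with mean $x$. Together with Wald's identity $\E_x[D_N^2]=(1-x^2)\E_x[N]$, this gives
\[
\E_x[ID_k]=\E_x[ID_N]\le2\E_x[N],\qquad
\E_x[ID_k^2]\le\E_x[N]+k\alpha(x).
\]
We insert $G=kx+D_k$ and $G^2\le2k^2x^2+2D_k^2$ in \eqref{eq:quad}, and use $k/E\le1/4$. This yields
\[
\E_x[X]\le\frac kE\,\alpha(x)\Big(x+\frac{|x|}2+\frac2E\Big)+\frac{4\E_x[N]}E .
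\]
For large $E_0$ we have $2/E\le\delta/4$. The bracket is then at most $-\delta/4$ at $x=-\delta$, and at most $4\delta$ on $[0,2\delta]$. Let $\alpha_-=\alpha(-\delta)$, and let $\alpha_+$ be the average of $\alpha$ over $[0,2\delta]$. Averaging over $x$, and using $(1-p)/4\ge1/5$, gives
\[
\E[X]\le2\lambda\delta\,\Gamma^++\frac{4\E[N]}E,\qquad\text{where}\quad\Gamma=4p\alpha_+-\alpha_-/5 .
\]
Since $4/E\le\lambda\delta\beta$ for large $E_0$, it remains to prove $\Gamma\le\beta\,\E[N]$.

\paragraph{Arbitrary rules.}
For $x\in[0,2\delta)$, let $\ell$ be the log-likelihood ratio of $x$ against $-\delta$ for the gains that were read. Wald's identity gives $\E_{-\delta}[\ell]=-h(x)\,\E_{-\delta}[N]$, where
\[
h(x)=\frac{1-\delta}2\log\frac{1-\delta}{1+x}+\frac{1+\delta}2\log\frac{1+\delta}{1-x}.
\]
By a change of measure and the inequality $e^z\ge1+z$,
\[
1-(1-e^{-1})\alpha(x)=\E_x[e^{-I}]=\E_{-\delta}[e^{\ell-I}]\ge1-h(x)\,\E_{-\delta}[N]-\alpha_- .
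\]
The average of $h$ over $[0,2\delta]$ is at most $24\delta^2$. Indeed, if $\delta\le1/4$, then $\log z\le z-1$ gives $h(x)\le(x+\delta)^2/(1-x^2)\le12\delta^2$. If $\delta>1/4$, then $h(x)\le\log(3/2)-\log(1-x)$, whose average is at most $\log(3/2)+1<24\delta^2$. As $1-e^{-1}\ge1/2$, we obtain
\[
\alpha_+\le2\alpha_-+48\delta^2\,\E_{-\delta}[N].
\]
Since $p\le1/40$ and $\E[N]\ge(1-p)\E_{-\delta}[N]$, it follows that $\Gamma\le192p\delta^2\,\E_{-\delta}[N]\le200p\delta^2\,\E[N]$.

\paragraph{Single-sample rules.}
Now $N=n$ is fixed by our conditioning. Put $v=12n\delta^2$. Under $-\delta$, the likelihood ratio $e^\ell$ has mean $1$ and variance
\[
\Big(1+\frac{(x+\delta)^2}{1-\delta^2}\Big)^n-1\le e^v-1 .
\]
The Cauchy--Schwarz inequality gives $\alpha(x)-\alpha_-=\E_{-\delta}[I(e^\ell-1)]\le\sqrt{\alpha_-(e^v-1)}$. Since $4p\le1/10$,
\[
\Gamma\le4p\sqrt{\alpha_-(e^v-1)}-\alpha_-/10\le40p^2(e^v-1).
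\]
Also $\Gamma\le4p$. The convex function $v\mapsto p(e^v-1)$ equals $0$ at $v=0$ and $1$ at $v=\log(1+1/p)$. Therefore
\[
\Gamma\le40p\min\{p(e^v-1),1\}\le\frac{40pv}{\log(1+1/p)}\le\frac{480p\delta^2}{\log(1/p)}\,n ,
\]
which completes the proof of \eqref{eq:perround}. \qed

\end{document}
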